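\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\costReg}{\textup{Cost\_Reg}}
\newcommand{\qualReg}{\textup{Quality\_Reg}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{A Short Proof of the Instance-Dependent Guarantees of\\ Pairwise Elimination for Bandits with Cost Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Armed Bandits with Cost Subsidy (MAB-CS), a learner seeks the cheapest arm whose mean reward is a prescribed fraction of that of a benchmark arm, or more. Juneja, Joe-Wong and Ya\u{g}an proved logarithmic bounds on cost and quality regret for two algorithms: Pairwise Elimination (PE), where the benchmark is a known reference arm, and PE-CS, where it is the unknown best arm. We derive all four bounds from one short argument. The confidence radii of these algorithms are such that any misleading estimate lifts a certain supermartingale to the height of the horizon. One application of Ville's inequality therefore controls wrong and late eliminations together, and the rest of the proof is deterministic. The algorithms are unchanged and no constant increases. Some terms of the original bounds disappear, including one that makes the PE-CS bounds infinite when the best arm is also the optimal arm.
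\end{abstract}

\section{Introduction}
\label{sec:intro}

A decision maker who learns by trial and error often has to pay for each trial. A service that routes requests to several providers, for instance, knows their prices in advance and learns their reliability only through use. It may well prefer a cheap provider that is nearly as reliable as the best one. The MAB-CS framework of \citet{sinha2021} models this preference within stationary stochastic bandits.

\citet{juneja2025} gave the first logarithmic instance-dependent guarantees in this framework. Their main results are the regret upper bounds for PE and PE-CS (their Theorems 3.2 and 3.4), proved in two appendices through twelve lemmas. Much of that work goes into describing the ways a run can unfold, so that expectations can be conditioned on them. We show that no such description is needed.

\subsection{The MAB-CS Setting}

There are at least two arms, indexed in non-decreasing order of their known costs $c_i$, and a horizon $T\ge2$. As in the original analysis, each sample of arm $i$ is an independent draw from a distribution on $[0,1]$ with mean $\mu_i$. We write $n_i(t)$ and $\hat\mu_i(t)$ for the sample count and the empirical mean after $t$ steps. The arm $i^*$ has the largest mean $\mu^*$.

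Fix a subsidy factor $\alpha\in[0,1]$ and a \emph{benchmark arm} $b$. In the \emph{known reference arm} setting, $b$ is a given arm $\ell$, which has the last index. In the \emph{subsidized best reward} setting, $b=i^*$. Arm $i$ is feasible if $\mu_i\ge\mu_{\CS}=(1-\alpha)\mu_b$. The optimal arm $a^*$ is the first feasible arm, so $a^*\le b$. The gaps are
\[
\Delta_{C,i}=c_i-c_{a^*},\qquad
\Delta_{Q,i}=\mu_{\CS}-\mu_i,\qquad
\Delta_i=\mu^*-\mu_i,\qquad
\Delta_{\min}=\min_{i\ne i^*}\Delta_i .
\]
With $x^+=\max\{x,0\}$, the expected cost and quality regret are
\[
\costReg=\sum_i\Delta_{C,i}^+\,\E[n_i(T)],\qquad
\qualReg=\sum_i\Delta_{Q,i}^+\,\E[n_i(T)] .
\]
All the bounds involve the sample budget
\begin{equation}
\label{eq:N}
N(g)=1+\frac{32\log_+(Tg^2)}{g^2},\qquad\text{where }\log_+x=(\log x)^+ .
\end{equation}
We use the conventions $1/0=N(0)=\infty$, $0\cdot\infty=0$ and $\max\emptyset=0$.

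\subsection{Key Contributions}

Our main contribution is a self-contained proof of both upper bound theorems of \citet{juneja2025}. It uses two classical facts, Hoeffding's lemma and Ville's inequality. Its bad events say only that a supermartingale attached to one arm has become large. They do not mention which episodes were run, how they ended, or when time ran out. This removes the parts of the original argument listed in Table~\ref{tab:compare}.

The proof also gives slightly stronger bounds. In particular, it removes the terms $32/\Delta_{a^*}^2$ that the original PE-CS bounds attach to episode $a^*$. These are infinite when $a^*=i^*$, so the logarithmic guarantee now extends to such instances. We do not revisit the lower bounds or the fixed threshold setting of \citet{juneja2025}.

\begin{table}[ht]
\centering
\small
\caption{The original argument and the present one}
\label{tab:compare}
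\smallskip
\begin{tabular}{|p{3.5cm}|p{5.6cm}|p{4.6cm}|}
\hline
\textbf{Issue} & \textbf{\citet{juneja2025}, App.\ F and G} & \textbf{This paper}\\
\hline
Wrong and late eliminations & Separate events and estimates & One event\\
\hline
Time running out & Extra events, and a partition indexed by all subsets of the non-best arms & No special treatment\\
\hline
Samples of the reference arm & Conditioning on the final episode, with an induction over episodes & Read off from the highest round\\
\hline
Rounds inherited from best arm identification & Conditioning on that stage, and a redefined good event for $a^*$ & The same event covers all later rounds\\
\hline
Four regret bounds & Four computations & One pathwise inequality\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\textbf{Bandits with Cost Subsidy:} \citet{sinha2021} introduced MAB-CS and studied its worst-case regret. The closest work to ours is \citet{juneja2025}. The algorithms and the form of the bounds are theirs, as is the division of the arms into low-cost arms, high-cost arms and the reference arm. \citet{juneja2026} later gave more general lower bounds and a new algorithm, Cost-Ordered Feasibility, which has no separate identification stage. Its regret theorem concerns a different policy and does not imply the bounds treated here. We know of no proof of these bounds other than the original one.

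\medskip\noindent
\textbf{Elimination Algorithms:} PE and PE-CS take their sampling schedule from Improved-UCB \citep{auer2010}. Our critical round $\rho(g)$, and the geometric sum over the rounds before it, come from the analysis of that algorithm. Arguing deterministically outside a small bad event is a standard way to study elimination; see \citet{evendar2006} and the ``clean event'' arguments of \citet{slivkins2019}.

\medskip\noindent
\textbf{Time-Uniform Concentration:} Applying the inequality of \citet{ville1939} to a weighted sum of exponential supermartingales is the method of mixtures \citep{darling1968}. \citet{howard2021} give a modern account that includes discrete mixtures, and \citet{abbasi2011} use the method for bandits. We claim no new concentration technique. Our observation is that the weights $4^m$ match the Improved-UCB schedule exactly, and that the resulting events govern every comparison made by PE and PE-CS.

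\section{Algorithms and Analysis}
\label{sec:algos}

We first restate the algorithms of \citet{juneja2025} in terms of one operation that they share. Round $m=0,1,\ldots$ has a sample quota and a confidence radius,\footnote{Only rounds with $4^m<T$ are ever reached. The round with $x=T/4^m\in[2,8)$ cannot be completed, since two arms would need $2\tau_m\ge 4T(\log x)/x>T$ samples.}
\[
\tau_m=\left\lceil 2\cdot4^m\log(T/4^m)\right\rceil,\qquad
\beta_m=\sqrt{\frac{\log(T/4^m)}{2\tau_m}} .
\]
These definitions give
\begin{equation}
\label{eq:schedule}
4^m\exp\left(2\tau_m\beta_m^2\right)=T,\qquad \beta_m\le2^{-m-1}.
\end{equation}

A \emph{test in round $m$} takes a set of arms, each with a scale $p_k\in[0,1]$. It samples each arm until its total count is at least $\tau_m$, and then compares the arms. Arm $u$ \emph{beats} arm $v$ if
\begin{equation}
\label{eq:beats}
p_u(\hat\mu_u-\beta_m)>p_v(\hat\mu_v+\beta_m).
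\end{equation}
The empirical means use all samples collected so far. To \emph{commit} to an arm is to sample it for all the remaining time. A run stops after $T$ samples, even in the middle of a test.

\subsection{Known Reference Arm Setting}

PE (Algorithm~\ref{algo:pe}) devotes one \emph{episode} to each candidate arm, starting with the cheapest. The original pseudocode opens some tests with one \emph{forced} sample of the candidate, taken regardless of the quota. We allow any test to begin this way.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Reference arm $\ell$; starting rounds $\omega_i$, all $0$ unless supplied by PE-CS.}
\For{episode $i=1,\ldots,\ell-1$}{
  \For{$m=\omega_i,\omega_i+1,\ldots$}{
    Test $\{i,\ell\}$ in round $m$, with $p_i=1$ and $p_\ell=1-\alpha$\;
    \lIf{$i$ beats $\ell$}{commit to $i$}
    \lIf{$\ell$ beats $i$}{end the episode}
  }
}
Commit to $\ell$\;
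\caption{PE \citep{juneja2025}}
\label{algo:pe}
\end{algorithm}

\begin{theorem}[Cost and quality regret of PE]
\label{thm:pe}
For every known reference arm instance and every $T\ge2$, PE satisfies
\begin{align*}
\costReg&\le
\Delta_{C,\ell}^+\left(\max_{i\le a^*}N(\Delta_{Q,i})+\sum_{i<a^*}\frac{43}{\Delta_{Q,i}^2}\right)
+\frac{43}{\Delta_{Q,a^*}^2}\max_{a^*<i\le\ell}\Delta_{C,i}^+,\\
\qualReg&\le
\sum_{i<a^*}\left(\Delta_{Q,i}N(\Delta_{Q,i})+\frac{43}{\Delta_{Q,i}}\right)
+\frac{43}{\Delta_{Q,a^*}^2}\max_{a^*<i<\ell}\Delta_{Q,i}^+ .
\end{align*}
\end{theorem}

Adding the nonnegative term $43\Delta_{C,\ell}^+/\Delta_{Q,a^*}^2$ to the cost bound gives Theorem 3.2 of \citet{juneja2025}, with the logarithm read as follows.

\begin{remark}[The truncated logarithm]
The original theorems are printed with $\log$ in place of $\log_+$. The two agree when $Tg^2\ge1$. The original proofs tacitly assume this of each gap $g$, since they use the radius of a round $m$ with $2^{-m}<|g|/2$. Some such proviso is necessary. Take $\alpha=1/2$, means $(1/2-\varepsilon,\,3/4,\,1)$ and $b=3$. For fixed $T$, both untruncated quality bounds tend to $-\infty$ as $\varepsilon\downarrow0$. With $\log_+$, no condition relating $T$ to the gaps is needed.
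\end{remark}

\subsection{Subsidized Best Reward Setting}

PE-CS (Algorithm~\ref{algo:pecs}) chooses its reference arm in a Best-Arm-Identification (BAI) stage and then runs PE.\footnote{If the BAI stage returns $\ell=1$, Algorithm~\ref{algo:pecs} commits to $\ell$, as the original pseudocode intends. Read literally, that pseudocode repeats the most recently sampled arm. The original theorem follows on either reading. If $i^*\ne1$, such runs lie in the event $B$ of Appendix~\ref{sec:analysis}, where we assume nothing about the algorithm. If $i^*=1$, then $\Delta_{a^*}=0$, and each original bound is infinite unless the regret in question is identically zero.} A BAI test may also begin with one forced sample, of a single active arm.

\begin{algorithm}[ht]
\DontPrintSemicolon
Make every arm active\;
\For{$m=0,1,\ldots$, while at least two arms are active}{
  Test the active arms in round $m$, with all scales equal to $1$\;
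  Deactivate every arm $j$ beaten in this test, and set $\omega_j=m$\;
}
Run PE with the surviving arm as $\ell$, keeping all samples and the rounds $\omega_j$\;
\caption{PE-CS \citep{juneja2025}}
\label{algo:pecs}
\end{algorithm}

\begin{theorem}[Cost and quality regret of PE-CS]
\label{thm:pecs}
Let $\bm\Delta=\{\Delta_{\min}\}\cup\{\Delta_{Q,i}\}_{i\le a^*}$ and $H=11/\Delta_{\min}^2+\sum_{j\ne i^*}32/\Delta_j^2$. For every subsidized best reward instance and every $T\ge2$, PE-CS satisfies
\begin{align*}
\costReg&\le
\Delta_{C,i^*}^+\left(\max_{\Delta\in\bm\Delta}N(\Delta)+\sum_{i<a^*}\frac{43}{\Delta_{Q,i}^2}\right)
+\frac{43}{\Delta_{Q,a^*}^2}\max_{i>a^*}\Delta_{C,i}^+\\
&\qquad+\sum_{i>a^*,\,i\ne i^*}\Delta_{C,i}^+N(\Delta_i)+H\max_i\Delta_{C,i}^+,\\[1ex]
\qualReg&\le
\sum_{i<a^*}\left(\Delta_{Q,i}N(\Delta_{Q,i})+\frac{43}{\Delta_{Q,i}}\right)
+\frac{43}{\Delta_{Q,a^*}^2}\max_{i>a^*}\Delta_{Q,i}^+\\
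&\qquad+\sum_{i>a^*,\,i\ne i^*}\Delta_{Q,i}^+N(\Delta_i)+H\max_i\Delta_{Q,i}^+ .
\end{align*}
If $a^*=i^*$, the terms with the factor $43/\Delta_{Q,a^*}^2$ may be omitted.
\end{theorem}

Theorem 3.4 of \citet{juneja2025} follows by enlarging these bounds. Replace the factor $43/\Delta_{Q,a^*}^2$ by $32/\Delta_{a^*}^2+43/\Delta_{Q,a^*}^2$, and add $\Delta_{C,i^*}^+$ times this new factor to the cost bound.

The difficulty in both theorems is the reuse of samples. The number of samples behind $\hat\mu_\ell$ depends on earlier episodes, and in PE-CS the same samples also selected $\ell$. A fixed-sample tail bound does not directly apply to such an estimate, and conditioning on the outcome of the BAI stage changes its distribution. We avoid both issues by controlling each estimate at all times at once. Each sub-optimal arm then stays within a fixed budget unless one of a few bad events occurs, and the arms that exceed their budgets share at most $T$ samples. Appendix~\ref{sec:analysis} gives the complete proof.

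\appendix

\section{Preliminaries}
\label{sec:prelim}

These are the only results that we use without proof.

\begin{lemma}[Hoeffding's lemma; \citealp{hoeffding1963}]
\label{lem:hoeffding}
If $X\in[0,1]$ has mean $\mu$, then $\E[e^{\lambda(X-\mu)}]\le e^{\lambda^2/8}$ for all $\lambda\in\mathbb{R}$.
\end{lemma}

\begin{lemma}[Ville's inequality; \citealp{ville1939}]
\label{lem:ville}
If $M_0,\ldots,M_T$ is a nonnegative supermartingale and $x>0$, then $x\Pr(\max_t M_t\ge x)\le\E[M_0]$.
\end{lemma}

\section{Analysis for PE and PE-CS}
\label{sec:analysis}

\subsection{Definitions and Setup}

For a gap $g$ with $0<|g|\le1$, let the \emph{critical round} $\rho=\rho(g)$ be the integer with
\begin{equation}
\label{eq:rho}
4/g^2<4^{\rho}\le16/g^2 .
\end{equation}
Then $\rho\ge2$, and $\rho$ is non-increasing in $|g|$. Let $S_k(t)$ be the sum of the rewards of arm $k$ up to time $t$, minus $n_k(t)\mu_k$. For each arm $k$ and each sign, define
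\begin{equation}
\label{eq:mixture}
M_t=\sum_{m=0}^{\rho(g)}4^m\exp\left(\pm4\beta_mS_k(t)-2\beta_m^2n_k(t)\right),
\qquad
D_k^\pm(g)=\Bigl\{\max_{0\le t\le T}M_t\ge T\Bigr\}.
\end{equation}
Here we put $\beta_m=0$ for the unused rounds with $4^m\ge T$. We let $D_k^\pm(0)$ be the sure event. Decreasing $|g|$ can only add terms to $M_t$, so it can only enlarge $D_k^\pm(g)$.

\begin{lemma}[Concentration for one arm]
\label{lem:one}
We have $T\Pr(D_k^\pm(g))\le64/(3g^2)$. Outside $D_k^\pm(g)$ we have $4^{\rho(g)}<T$, and
\[
\pm(\hat\mu_k(t)-\mu_k)<\beta_m\qquad\text{whenever $m\le\rho(g)$ and $n_k(t)\ge\tau_m$.}
\]
\end{lemma}

\begin{proof}
A sample of another arm leaves $M_t$ unchanged. A sample $X$ of arm $k$ multiplies term $m$ by $\exp(\pm4\beta_m(X-\mu_k)-2\beta_m^2)$. Given the past and the choice of arm, this factor has mean at most $1$ by Lemma~\ref{lem:hoeffding}. So $M_t$ is a nonnegative supermartingale, and Lemma~\ref{lem:ville} gives
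\[
T\Pr(D_k^\pm(g))\le M_0=\sum_{m=0}^{\rho}4^m<\frac43\cdot4^\rho\le\frac{64}{3g^2}.
\]
Outside the event, $4^\rho\le M_0<T$. If $n_k(t)\ge\tau_m$ and $\pm S_k(t)\ge\beta_mn_k(t)$ for some $m\le\rho$, then term $m$ alone is at least $4^m\exp(2\tau_m\beta_m^2)$. This equals $T$ by \eqref{eq:schedule}, which is impossible outside the event.
\end{proof}

\begin{lemma}[Outcome of a comparison]
\label{lem:two}
Suppose that arms $u$ and $v$ are compared in round $m$, with scales such that $g=p_u\mu_u-p_v\mu_v>0$. Outside $D_u^-(g)\cup D_v^+(g)$, arm $v$ does not beat $u$, and $u$ beats $v$ if $m\ge\rho(g)$.
\end{lemma}

\begin{proof}
Put $\hat g=p_u\hat\mu_u-p_v\hat\mu_v$ and $p=p_u+p_v\le2$. By \eqref{eq:beats}, $u$ beats $v$ exactly when $\hat g>p\beta_m$, and $v$ beats $u$ exactly when $\hat g<-p\beta_m$.

Let $r=\min\{m,\rho(g)\}$. No round is skipped, so the two arms have been tested together in each of the rounds $0,\ldots,m$, either in the BAI stage or in the current episode. Hence both have at least $\tau_r$ samples, and Lemma~\ref{lem:one} gives $\hat g\ge g-p\beta_r$. If $m<\rho(g)$, then $r=m$ and $\hat g>-p\beta_m$. If $m\ge\rho(g)$, then $\beta_r,\beta_m<g/4$ by \eqref{eq:schedule} and \eqref{eq:rho}, so $\hat g>g/2>p\beta_m$.
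\end{proof}

\subsection{Bounds on the Number of Samples}

\begin{lemma}[From rounds to samples]
\label{lem:count}
Suppose that $4^{\rho(g)}<T$. If the algorithm does not commit to arm $k$, and $k$ enters no test in a round above $\rho(g)$, then $n_k(T)\le N(g)$.
\end{lemma}

\begin{proof}
Put $L=\log(T/4^\rho)>0$. For $m\le\rho$, the inequality $\log x\le x$ gives
\[
\tau_m\le1+2\cdot4^m\left(L+\log4^{\rho-m}\right)\le1+2\cdot4^\rho(L+1).
\]
Only forced samples can take arm $k$ beyond its largest quota. For each round number it receives at most one in the BAI stage and one in its own episode, hence at most $2(\rho+1)\le4^\rho/2$ in all. Thus $n_k(T)\le1+2\cdot4^\rho(L+5/4)$. Finally, \eqref{eq:rho} gives $2\cdot4^\rho\le32/g^2$ and $L+5/4<L+\log4<\log(Tg^2)$.
\end{proof}

We now name one bad event for each episode up to $a^*$, and one for the BAI stage:
\begin{align*}
F_i&=D_b^-(\Delta_{Q,i})\cup D_i^+(\Delta_{Q,i})&&\text{for $i<a^*$},\\
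F_{a^*}&=D_{a^*}^-(\Delta_{Q,a^*})\cup D_b^+(\Delta_{Q,a^*})&&\text{if $a^*\ne b$, and $F_{a^*}=\emptyset$ otherwise},\\
B&=D_{i^*}^-(\Delta_{\min})\cup\bigcup_{j\ne i^*}D_j^+(\Delta_j)&&\text{for PE-CS, and $B=\emptyset$ for PE}.
\end{align*}
Lemma~\ref{lem:one} and a union bound give
\begin{equation}
\label{eq:probs}
T\Pr(F_i)\le\frac{43}{\Delta_{Q,i}^2}\quad(i\le a^*),
\qquad
T\Pr(B)\le\frac{64}{3}\Biggl(\frac1{\Delta_{\min}^2}+\sum_{j\ne i^*}\frac1{\Delta_j^2}\Biggr)\le H,
\end{equation}
where the last step uses $1/\Delta_{\min}^2\le\sum_{j\ne i^*}1/\Delta_j^2$. For PE, we omit $\Delta_{\min}$ from the set $\bm\Delta$.

\begin{lemma}[Budgets of the sub-optimal arms]
\label{lem:budget}
The following hold on every run outside $B$.
\begin{enumerate}
\item[(a)] If $k<a^*$, then $n_k(T)\le N_k:=N(\Delta_{Q,k})$ unless $F_k$ occurs.
\item[(b)] If $k>a^*$ and $k\ne b$, then $n_k(T)\le N_k$ unless $F_{a^*}$ occurs. Here $N_k:=N(\Delta_k)$ for PE-CS and $N_k:=0$ for PE.
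\item[(c)] If $b\ne a^*$, then $n_b(T)\le N_b:=\max_{\Delta\in\bm\Delta}N(\Delta)$ unless one of $F_1,\ldots,F_{a^*}$ occurs.
\end{enumerate}
\end{lemma}

\begin{proof}
For PE-CS, the event $B$ contains $D_{i^*}^-(\Delta_j)\cup D_j^+(\Delta_j)$ for every $j\ne i^*$. By Lemma~\ref{lem:two}, arm $i^*$ is never deactivated, and so arm $j$ enters no BAI round above $\rho(\Delta_j)$. Consequently any episode $j$ has $\ell=b$ and starts in a round at most $\rho(\Delta_j)$. For PE, every episode has $\ell=b$ and starts in round $0$.

In each case we apply Lemma~\ref{lem:count}. Its hypothesis $4^{\rho(g)}<T$ holds by Lemma~\ref{lem:one}, because we are outside an event $D^\pm(g)$ with the gap in question.

(a) Since $0<\Delta_{Q,k}\le\Delta_k$, the BAI rounds of arm $k$ and the starting round of its episode are at most $\rho(\Delta_{Q,k})$. Outside $F_k$, Lemma~\ref{lem:two} shows that the episode neither commits to $k$ nor goes beyond that round.

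(b) Outside $F_{a^*}$, either $a^*=b$, or Lemma~\ref{lem:two} shows that $b$ never beats $a^*$ in episode $a^*$. In both cases no episode after $a^*$ begins. So arm $k$ is sampled only in the BAI stage, if there is one, in rounds at most $\rho(\Delta_k)$.

(c) Suppose that no $F_i$ occurs, and let $g$ be an element of $\bm\Delta$ of least absolute value. As in (b), the algorithm never passes episode $a^*$, so it does not commit to $b$. All BAI rounds and all starting rounds are at most $\rho(g)$. By Lemma~\ref{lem:two}, a comparison in round $\rho(g)$ decides any episode $i\le a^*$. So $b$ enters no round above $\rho(g)$, and $n_b(T)\le N(g)\le N_b$.
\end{proof}

\subsection{Bounds on Cost and Quality Regret}

\begin{proof}[Proof of Theorems~\ref{thm:pe} and~\ref{thm:pecs}]
Let $w_k\ge0$ be any weights with $w_{a^*}=0$. We claim that on every run,
\begin{equation}
\label{eq:pathwise}
\sum_kw_kn_k(T)\le\sum_{k\ne a^*}w_kN_k
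+T\Biggl(\sum_{i<a^*}(w_i+w_b)\ind{F_i}+\ind{F_{a^*}}\max_{k>a^*}w_k+\ind{B}\max_kw_k\Biggr).
\end{equation}
The first sum on the right covers the arms $k\ne a^*$ with $n_k(T)\le N_k$. If some arms exceed their budgets, let $j$ be one of largest weight among them. Together these arms contribute at most $Tw_j$. By Lemma~\ref{lem:budget}, either $B$ or one of the events listed there for arm $j$ occurs. Each of these has a coefficient of at least $w_j$ inside the parentheses; for $j=b$ and the event $F_{a^*}$, this is because $b>a^*$. The claim follows.

Taking expectations in \eqref{eq:pathwise} and using \eqref{eq:probs},
\[
\sum_kw_k\E[n_k(T)]\le\sum_{k\ne a^*}w_kN_k
+\sum_{i<a^*}\frac{43(w_i+w_b)}{\Delta_{Q,i}^2}
+\frac{43}{\Delta_{Q,a^*}^2}\max_{k>a^*}w_k+H\max_kw_k .
\]
The third term is absent if $a^*=b$, and the fourth is absent for PE, because the corresponding events are empty. The weights $w_k=\Delta_{C,k}^+$ vanish for $k\le a^*$ and give the two cost bounds. The weights $w_k=\Delta_{Q,k}^+$ vanish for $k\in\{a^*,b\}$ and give the two quality bounds.
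\end{proof}

\end{document}
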